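# A Sharp Precision Barrier for High Order Tensor Interpolatory Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate a CUR-type Tucker decomposition can be when its core is stored with relative precision $u$. Suppose that original fibers are kept in $t\ge2$ modes. Over tensors of multilinear rank at most $(k,\dots,k)$, $k\ge3$, the best attainable relative error is of order $\min\{1,\sqrt k\,u^{1/t}\}$ in the worst case, whatever the dimensions, and we find the asymptotically exact constant. The lower bound holds for every choice of fibers and core. The order is attained by a regularized core with $2k$ fibers per mode, and the upper bound extends to arbitrary tensors and to fibers chosen by L-DEIM. We also show that the test tensor $1/(i_1+2i_2+\dots+di_d)$ admits accuracy $\sqrt u$, up to logarithms, for every order $d\ge3$. Finally, the regularized core can deliver $d/2$ times as many digits as any Moore–Penrose core.

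## 1 Introduction

CUR-type decompositions represent a tensor through its own fibers, so that the factors inherit properties such as sparsity and non-negativity. For $\mathcal X\in\mathbb R^{I_1\times\dots\times I_d}$ they take the form

$$\mathcal X\approx[\mathcal G]:=\mathcal G\times_1C_1\cdots\times_tC_t\times_{t+1}U_{t+1}\cdots\times_dU_d, \tag{1.1}$$

where $C_n$ consists of mode-$n$ fibers of $\mathcal X$ and $U_j$ has orthonormal columns. The case $t=d$ is the higher order interpolatory decomposition (HOID) [13, 21], which is the matrix CUR factorization when $d=2$. The case $t<d$ is the hybrid decomposition [4]. Cao, Wei and Xie [7] compute both with the L-DEIM procedure [15], which selects $r$ fibers from about $r/2$ singular vectors. They use the Moore–Penrose core

$$\mathcal G=\mathcal X\times_1C_1^\dagger\cdots\times_tC_t^\dagger\times_{t+1}U_{t+1}^{\mathrm T}\cdots\times_dU_d^{\mathrm T}. \tag{1.2}$$

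Their experiments contain a striking gap. For the tensor $1/(i_1+2i_2+\dots+di_d)$ with side 200 and rank 30, the four HOID variants give errors between about $10^{-6}$ and $10^{-4}$. The four hybrid variants give about $2\cdot10^{-15}$ [7, Tables 1 and 2]. The exact-arithmetic bounds do not predict such a difference. This suggests the question studied here: *how many digits does it cost to keep the fibers in $t$ modes, if both the fibers and the core are chosen as well as possible?*

For matrices, it is known that the CUR core can be large and that storing it can destroy accuracy [19, §13.1]. Epperly, Kressner and Nakatsukasa [14, §11.5] point out that neither the optimal core nor oversampling cures this, and they call for a fuller stability theory. Chiu and Demanet [8] regularize the core by thresholding. The stable methods of [2, 20] avoid the explicit core. Thanasis and Carson [24] treat rounding errors in the SVD and in the index selection, but not in the core. The closest general idea comes from frame approximation, where balancing the residual against the size of the coefficients gives accuracy near the square root of a cutoff [1]. We know of no earlier lower bound that holds for all fibers and cores, and no result on the dependence on $t$.

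We measure a decomposition by its error after an entrywise relative perturbation of the core:

$$\operatorname{err}_u=\max_{|\Delta|\le u|\mathcal G|}\ \|\mathcal X-[\mathcal G+\Delta]\|_F,\qquad 0<u\le\tfrac12 . \tag{1.3}$$

Let $F(k,r)$ be the least value of $\operatorname{err}_u/\|\mathcal X\|_F$ attainable with at most $r$ fibers in each of the first $t$ modes, in the worst case over tensors of any size and multilinear rank at most $(k,\dots,k)$. For $t\ge2$, $k\ge3$ and $r\ge2k$ we prove

$$\tfrac15\min\{1,\sqrt k\,u^{1/t}\}\le F(k,r)\le2\min\{1,\sqrt k\,u^{1/t}\}. \tag{1.4}$$

If $k\to\infty$, $r/k\to\infty$ and $ku^{2/t}\to0$, then

$$F(k,r)=(1+o(1))\sqrt{c_tk}\;u^{1/t},\qquad c_t=\frac{(t-1)^{1-1/t}}t. \tag{1.5}$$

Thus only a fraction $1/t$ of the digits survives in the worst case, and doubling the number of fibers is enough to come within a constant factor of the limit. In double precision, $u^{1/3}\approx5\cdot10^{-6}$. The barrier also occurs for actual floating-point cores. It concerns the format (1.1), in which the core entries are weights on actual fibers, and does not apply to a core stored in orthonormalized bases.

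Section 2 fixes notation and recalls two selection procedures. Section 3 introduces the regularized core and analyzes it for L-DEIM. Section 4 gives a randomized selection with the sharp constant. Section 5 proves the lower bounds. Section 6 treats two function-related tensors, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Background on tensors

We write $X_{(n)}$ for the mode-$n$ unfolding, $\circ$ for the outer product and $\|\cdot\|$ for the spectral or Euclidean norm. Throughout, $\mathcal X\ne0$. For a matrix $X$, put $\varepsilon_k(X)^2=\sum_{i>k}\sigma_i(X)^2$. For $t\ge1$, define

$$c_t=\sup_{s>0}\frac{s^{1/t}}{1+s}\in[\tfrac12,1].$$

For $t\ge2$ the supremum is attained at $s=1/(t-1)$ and agrees with (1.5).

Rescaling a column of $C_n$, and inversely the matching slice of $\mathcal G$, does not change $\operatorname{err}_u$. Zero fibers can be deleted. Repeated fibers can be merged by adding their slices, and this does not increase $\operatorname{err}_u$ because $|g+g'|\le|g|+|g'|$. Averaging over $\pm\Delta$ gives

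$$\operatorname{err}_u^2\ge\|\mathcal X-[\mathcal G]\|_F^2+\|[\Delta]\|_F^2\qquad\text{whenever }|\Delta|\le u|\mathcal G|. \tag{2.1}$$

### 2.2 Subset selection procedures

Let $W\in\mathbb R^{N\times k}$ have orthonormal columns. L-DEIM chooses $k$ indices by DEIM and $r-k$ further indices by the row norms of the residual vectors. We use only that its selection matrix $S$ has distinct columns and that $W^{\mathrm T}S$ has rank $k$.

We also use the dual set sparsification of Boutsidis, Drineas and Magdon-Ismail [6]. Given numbers $\ell_i\ge0$ and $k<r\le N$, it finds, deterministically and in polynomial time, weights $s_i\ge0$, at most $r$ of them nonzero, with

$$\lambda_{\min}\big(W^{\mathrm T}\operatorname{diag}(s)W\big)\ge\big(1-\sqrt{k/r}\big)^2,\qquad\sum_is_i\ell_i\le\sum_i\ell_i. \tag{2.2}$$

## 3 A regularized core for the L-DEIM based HOID

Suppose that $C_n$ has at most $r_n$ columns. For $n\le t$, let $A_n$ be $C_n$ with its columns scaled to unit length. For $j>t$, let $A_j=U_j$. Write $\mathsf A\mathcal H=\mathcal H\times_1A_1\cdots\times_dA_d$, and set

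$$J=\min_{\mathcal H}\ \|\mathcal X-\mathsf A\mathcal H\|_F^2+\omega^2\|\mathcal H\|_F^2,\qquad\omega=u\sqrt{r_1\cdots r_t}. \tag{3.1}$$

This is Tikhonov regularization with a Kronecker product, which is solved by the SVDs of the factors (see, e.g., [17]). As in (1.2), Algorithm 1 needs only one multilinear product with $\mathcal X$.

> **Algorithm 1** Regularized core
>
> **Require:** $\mathcal X$, the factors in (1.1) and the precision $u$.
> 1. Compute thin SVDs $A_n=P_n\operatorname{diag}(\sigma^{(n)})Q_n^{\mathrm T}$ for $n=1,\dots,d$.
> 2. Form $\mathcal X\times_1P_1^{\mathrm T}\cdots\times_dP_d^{\mathrm T}$, with entries $x_{\mathbf i}$.
> 3. Let $\mathcal T$ have entries $x_{\mathbf i}\pi_{\mathbf i}/(\pi_{\mathbf i}^2+\omega^2)$, where $\pi_{\mathbf i}=\prod_n\sigma^{(n)}_{i_n}$.
> 4. Form $\mathcal H=\mathcal T\times_1Q_1\cdots\times_dQ_d$.
> 5. **return** $\mathcal G$, obtained by dividing the slices of $\mathcal H$ by the norms of the corresponding fibers.

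If each $P_n$ is completed to a square orthogonal matrix and the singular values are padded with zeros, then

$$J=\sum_{\mathbf i}\frac{\omega^2}{\omega^2+\pi_{\mathbf i}^2}\,x_{\mathbf i}^2. \tag{3.2}$$

**Lemma 3.1.** *The core of Algorithm 1 satisfies $\operatorname{err}_u^2\le(1+2u)J$.*

*Proof.* Let $\mathcal E=\mathcal X-\mathsf A\mathcal H$. The normal equations give $\mathsf A^*\mathcal E=\omega^2\mathcal H$. Moreover, $\|\mathsf A\|\le\prod_{n\le t}\|A_n\|_F\le\omega/u$. Hence, for $|\Delta|\le u|\mathcal H|$,

$$\|\mathcal E-\mathsf A\Delta\|_F^2=\|\mathcal E\|_F^2-2\omega^2\langle\mathcal H,\Delta\rangle+\|\mathsf A\Delta\|_F^2\le\|\mathcal E\|_F^2+(1+2u)\,\omega^2\|\mathcal H\|_F^2.\qquad\square$$

The next lemma reduces the tensor problem to one matrix problem per mode. It is the source of the exponent $1/t$.

**Lemma 3.2.** *Let $X_{(n)}=A_nB_n+E_n$ for $n\le t$, and let $E_j=(I-U_jU_j^{\mathrm T})X_{(j)}$ for $j>t$. Then*

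$$\sqrt J\le\Big(\sum_{n=1}^d\|E_n\|_F^2\Big)^{1/2}+\sqrt{c_t}\,\Big(\omega\prod_{n=1}^t\|B_n\|_F\Big)^{1/t}.$$

*Proof.* Fold $E_n$ into a tensor, and let $e^{(n)}_{\mathbf i}$ be its entries in the bases used in (3.2). For $n\le t$ we have

$$x_{\mathbf i}=\sigma^{(n)}_{i_n}b^{(n)}_{\mathbf i}+e^{(n)}_{\mathbf i},\qquad\sum_{\mathbf i}\big(b^{(n)}_{\mathbf i}\big)^2\le\|B_n\|_F^2 .$$

For $j>t$, either $\sigma^{(j)}_{i_j}=1$, or $\sigma^{(j)}_{i_j}=0$ and $x_{\mathbf i}=e^{(j)}_{\mathbf i}$.

Put $e_{\mathbf i}=\max_n|e^{(n)}_{\mathbf i}|$ and $y_{\mathbf i}=(|x_{\mathbf i}|-e_{\mathbf i})_+$. If $y_{\mathbf i}>0$, then $\pi_{\mathbf i}>0$. In that case, multiplying the inequalities $y_{\mathbf i}\le\sigma^{(n)}_{i_n}|b^{(n)}_{\mathbf i}|$ over $n\le t$ gives

$$y_{\mathbf i}^t\le\pi_{\mathbf i}\prod_{n\le t}|b^{(n)}_{\mathbf i}|.$$

The number $f_{\mathbf i}=\omega/(\omega^2+\pi_{\mathbf i}^2)^{1/2}$ is at most 1. By the definition of $c_t$, it is also at most $\sqrt{c_t}\,(\omega/\pi_{\mathbf i})^{1/t}$. Therefore, for every $\mathbf i$,

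$$f_{\mathbf i}|x_{\mathbf i}|\le e_{\mathbf i}+f_{\mathbf i}y_{\mathbf i}\le e_{\mathbf i}+\sqrt{c_t}\,\Big(\omega\prod_{n\le t}|b^{(n)}_{\mathbf i}|\Big)^{1/t}.$$

Take $\ell_2$ norms over $\mathbf i$. Use $e_{\mathbf i}^2\le\sum_n(e^{(n)}_{\mathbf i})^2$ for the first term and Hölder's inequality for the second. $\square$

We now apply the lemma to fibers selected from exact or approximate singular vectors. For $n\le t$, let $W_n$ have $k_n$ orthonormal columns and put $R_n=X_{(n)}(I-W_nW_n^{\mathrm T})$. For $j>t$, put $R_j=(I-U_jU_j^{\mathrm T})X_{(j)}$.

**Theorem 3.1.** *Let the core be computed by Algorithm 1.*

*(a) Suppose that L-DEIM, applied to $W_n$, selects $C_n=X_{(n)}S_n$ with $r_n$ columns. Put $\eta_n=\|(W_n^{\mathrm T}S_n)^\dagger\|$ for $n\le t$ and $\eta_j=1$ for $j>t$. Then*

$$\frac{\operatorname{err}_u}{\sqrt{1+2u}}\le\Big(\sum_{n=1}^d\eta_n^2\|R_n\|_F^2\Big)^{1/2}+u^{1/t}\prod_{n=1}^t\big(\eta_n\sqrt{r_n}\big)^{1/t}\,\|\mathcal X\|_F.$$

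*(b) From $W_n$ and the column norms of $X_{(n)}$ and $R_n$, one can deterministically select at most $2k_n$ fibers so that*

$$\frac{\operatorname{err}_u}{\sqrt{1+2u}}\le5\Big(\sum_{n=1}^d\|R_n\|_F^2\Big)^{1/2}+7u^{1/t}\prod_{n=1}^tk_n^{1/2t}\,\|\mathcal X\|_F.$$

*Proof.* Fix $n\le t$ and drop the subscript. Let $S$ be a selection matrix, possibly with positively scaled columns, such that $W^{\mathrm T}S$ has full row rank. Put $L=(W^{\mathrm T}S)^\dagger$. As in [22], the projector $\mathbb S=SLW^{\mathrm T}$ satisfies $W^{\mathrm T}\mathbb S=W^{\mathrm T}$.

Write $XS=AD$, where $D$ holds the column norms, and set $B=DLW^{\mathrm T}$. Then

$$E=X-AB=R(I-\mathbb S)=R-RSLW^{\mathrm T},\qquad\|B\|_F\le\|XS\|_F\|L\|.$$

In case (a), $\|XS\|_F\le\|\mathcal X\|_F$. Also $\|I-\mathbb S\|\le\|\mathbb S\|=\eta$, since $\mathbb S$ is a nonzero projector. Thus $\|E\|_F\le\eta\|R\|_F$ and $\|B\|_F\le\eta\|\mathcal X\|_F$.

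In case (b), apply (2.2) with $r=2k$ and

$$\ell_i=\frac{\|R(:,i)\|^2}{\|R\|_F^2}+\frac{\|X(:,i)\|^2}{\|X\|_F^2}.$$

Omit the first term if $R=0$, and take every $s_i=1$ if $X$ has at most $2k$ columns. Scale the selected columns by $\sqrt{s_i}$. Then $\|L\|^2\le12$, $\|RS\|_F^2\le2\|R\|_F^2$ and $\|XS\|_F^2\le2\|X\|_F^2$. Since $RW=0$, we get $\|E\|_F^2\le25\|R\|_F^2$. We also get $\|B\|_F^2\le24\|\mathcal X\|_F^2$.

Lemmas 3.1 and 3.2 complete the proof in both cases. $\square$

The evaluation of the decomposition can be included as well. Let $t=d$ and $\gamma=mu/(1-mu)$, where $m=1+\sum_nr_n$ and $mu<1$. Rounding $\mathcal G$ and forming the mode products in floating point causes an entrywise error of at most $\gamma|\mathcal G|\times_1|C_1|\cdots\times_d|C_d|$ [18, §3.5]. Its norm is at most $\gamma\sqrt{r_1\cdots r_d}\,\|\mathcal H\|_F$. If Algorithm 1 is run with $\gamma$ in place of $u$, the computed tensor is therefore within $\sqrt{2J}$ of $\mathcal X$.

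## 4 Randomization for the regularized decomposition

The sharp constant requires a selection that controls $E_n$ and $B_n$ together. Let $X\ne0$ be a matrix with nonzero columns $x_i$. Put $\hat x_i=x_i/\|x_i\|$ and $q_i=\|x_i\|^2/\|X\|_F^2$. For $\tau>0$ and an index sequence $\mathbf s=(s_1,\dots,s_r)$, let $A=[\hat x_{s_1},\dots,\hat x_{s_r}]$ and $N=\tau I+AA^{\mathrm T}$. Define

$$\Phi(\mathbf s)=\min_B\ \|X-AB\|_F^2+\tau\|B\|_F^2=\tau\operatorname{tr}(X^{\mathrm T}N^{-1}X). \tag{4.1}$$

We draw $\mathbf s$ with probability proportional to $q_{s_1}\cdots q_{s_r}\det(N/\tau)$. This is a fixed-size, with-replacement form of the regularized volume sampling used in experimental design [10, 23].

Write $(r)_j=r(r-1)\cdots(r-j+1)$. Let $w_i=\sigma_i(X)^2/(\tau\|X\|_F^2)$ and $w_T=\prod_{i\in T}w_i$. Expand $\det(I+A^{\mathrm T}A/\tau)$ in principal minors and apply the Cauchy–Binet formula. The normalizing constant is then

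$$Z_r=\sum_T(r)_{|T|}\,w_T. \tag{4.2}$$

The same expansion shows that Algorithm 2 produces this distribution, up to the order of the indices. Volume sampling takes polynomial time [11].

> **Algorithm 2** Regularized fiber sampling
>
> **Require:** $X$, the number of columns $r$ and $\tau>0$.
> 1. Draw $j\in\{0,\dots,r\}$ with probability proportional to $(r)_j\sum_{|T|=j}w_T$.
> 2. Draw $j$ columns of $X$ with probability proportional to their squared volume.
> 3. Draw $r-j$ further columns independently from $q$.
> 4. **return** the $r$ columns.

The following lemma extends the bound of Guruswami and Sinop [16], which has no penalty on $B$.

**Lemma 4.1.** *For $1\le k\le r$, put $\alpha=\frac{r+1}{r-k+1}$ and $\beta=\frac k{r-k+1}$. Then*

$$\mathbb E\,\Phi\le\alpha\,\varepsilon_k(X)^2+\beta\,\tau\|X\|_F^2.$$

*Proof.* Appending the index $i$ multiplies $\det N$ by $1+\hat x_i^{\mathrm T}N^{-1}\hat x_i$. Averaging over $i$ with the weights $q_i$ gives

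$$\mathbb E\,\Phi=\tau\|X\|_F^2\,\frac{Z_{r+1}-Z_r}{Z_r}.$$

Let $T$ have size $j$, where $1\le j\le r+1$, and let $l$ of its elements exceed $k$. Since $l\ge j-k$, we have $j\le\alpha l+\beta(r+1-j)$. Hence

$$(r+1)_j-(r)_j=j\,(r)_{j-1}\le\alpha l\,(r)_{j-1}+\beta\,(r)_j.$$

Multiply by $w_T$ and sum over $T$. By (4.2),

$$Z_{r+1}-Z_r\le\alpha\sum_{i>k}w_i\sum_{T\ni i}(r)_{|T|-1}w_{T\setminus\{i\}}+\beta Z_r\le\Big(\alpha\sum_{i>k}w_i+\beta\Big)Z_r.\qquad\square$$

**Theorem 4.1.** *For $n\le t$, let $1\le k_n\le r_n$ and define $\alpha_n,\beta_n$ as in Lemma 4.1. For $j>t$, let $U_j$ contain $k_j$ leading left singular vectors of $X_{(j)}$, and put $\alpha_j=1$. Set*

$$a=\Big(\sum_{n=1}^d\alpha_n\,\varepsilon_{k_n}(X_{(n)})^2\Big)^{1/2},\qquad b=\sqrt{c_t}\,u^{1/t}\prod_{n=1}^t(r_n\beta_n)^{1/2t}\,\|\mathcal X\|_F.$$

*Take any $a'>0$ with $a'\ge a$. Apply Algorithm 2 to $X_{(n)}$ with $\tau_n=a'b/(t\beta_n\|\mathcal X\|_F^2)$ for each $n\le t$, and then apply Algorithm 1. Then*

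$$\mathbb E\operatorname{err}_u^2\le(1+2u)(a'+b)^2.$$

*In particular, some decomposition with at most $r_n$ fibers in each mode $n\le t$ has $\operatorname{err}_u\le\sqrt{1+2u}\,(a+b)$.*

*Proof.* Let $B_n$ and $E_n$ come from the minimizer in (4.1). Denote the two terms of the bound in Lemma 3.2 by $e$ and $f$. The arithmetic–geometric mean inequality gives

$$f^2=b^2\prod_{n\le t}\Big(\frac{\|B_n\|_F^2}{\beta_n\|\mathcal X\|_F^2}\Big)^{1/t}\le\frac b{a'}\sum_{n\le t}\tau_n\|B_n\|_F^2.$$

By the Cauchy–Schwarz inequality,

$$J\le(a'+b)\Big(\frac{e^2}{a'}+\frac{f^2}b\Big)\le\frac{a'+b}{a'}\Big(e^2+\sum_{n\le t}\tau_n\|B_n\|_F^2\Big).$$

By Lemma 4.1, the last bracket has expectation at most $a^2+a'b\le a'(a'+b)$. Now use Lemma 3.1. For the final claim, let $a'\downarrow a$ and note that there are finitely many selections. $\square$

The term $a$ is the exact-arithmetic guarantee of volume sampling [9, 16]. The whole cost of finite precision is the term $b$, which does not depend on the dimensions $I_n$.

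## 5 Lower bounds for the hybrid decomposition

**Theorem 5.1.** *Let $2\le t\le d$ and $3\le k\le r$, and let $p$ be the largest prime with $p\le k$. Then*

$$c_t\,\frac{(p-2)\,u^{2/t}}{1+p\,u^{2/t}}\ \le\ F(k,r)^2\ \le\ (1+2u)\,c_t\,\frac{kr}{r-k+1}\,u^{2/t}.$$

*The lower bound holds for any number of fibers and for arbitrary factors in the modes $j>t$. Consequently, (1.4) and (1.5) hold.*

*Proof.* The upper bound is Theorem 4.1 with $a=0$. For the lower bound we perturb the all-ones tensor, as is done for column subset selection in [12]. The perturbation is designed so that representing it requires a core of large $\ell_1$ norm.

*The tensor.* Let $g$ be the Legendre symbol on $\mathbb Z_p$, and write $\hat g(\xi)=\sum_xg(x)e^{-2\pi\mathrm ix\xi/p}$. Then $\hat g(0)=0$, and the Gauss sum formula gives $|\hat g(\xi)|=\sqrt p$ for $\xi\ne0$. Since $p$ is odd, we can choose numbers $\zeta_\xi$, for $\xi\ne0$, with

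$$\zeta_\xi^{\,t-1}=\hat g(\xi)/\sqrt p,\qquad\zeta_{-\xi}=\overline{\zeta_\xi}.$$

Define a real function $f$ by $\hat f(0)=0$ and $\hat f(\xi)=\sqrt p\,\zeta_\xi$. Then

$$\sum_xf(x)=0,\qquad\sum_xf(x)^2=p-1,\qquad\hat f^{\,t}\,\overline{\hat f}=p^{t/2}\,\hat g. \tag{5.1}$$

On $\mathbb Z_p^t$, put $\mathcal F(i_1,\dots,i_t)=f(i_1+\dots+i_t)$ and $\mathcal X=\mathbf 1+\delta\mathcal F$, with $\delta>0$ chosen below. The tensors $\mathbf 1$ and $\mathcal F$ are orthogonal. With $\kappa^2=(p-1)/p$, their norms are $p^{t/2}$ and $\kappa p^{t/2}$. If $d>t$, place this tensor in a single slice, set all other entries to zero, and consider the error on that slice only. The multilinear rank is at most $(p,\dots,p)$.

In each of the first $t$ modes, the nonzero fibers are

$$v_y=\big(1+\delta f(i+y)\big)_{i\in\mathbb Z_p},\qquad y\in\mathbb Z_p.$$

Put $\mathcal V_{\mathbf y}=v_{y_1}\circ\dots\circ v_{y_t}$ and $Y=y_1+\dots+y_t$. Clearly $\langle\mathbf 1,\mathcal V_{\mathbf y}\rangle=p^t$. Every fiber of $\mathcal F$ sums to zero, so (5.1) gives

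$$\langle\mathcal F,\mathcal V_{\mathbf y}\rangle=\delta^t\sum_xf(x-Y)\,f^{*t}(x)=\delta^tp^{t/2}g(Y), \tag{5.2}$$

where $f^{*t}$ is the $t$-fold convolution. The absolute value of (5.2) is at most $\delta^tp^{t/2}$.

*An arbitrary decomposition.* Any reconstruction has the form $\sum_s\theta_s\mathcal V_{\mathbf y(s)}$, where each $\theta_s$ is a separate core entry times a fixed scalar. Put $\nu=\sum_s|\theta_s|$.

The perturbation $\theta_s\mapsto\theta_s+u|\theta_s|$ is admissible. Pairing it with $\mathbf 1$ shows that it changes the reconstruction by at least $u\nu p^{t/2}$ in norm. Pairing the unperturbed residual with $\mathcal F$ and using (5.2) shows that its norm is at least

$$p^{t/2}(\delta\kappa-\mu\nu)_+,\qquad\mu=\delta^tp^{-t/2}/\kappa.$$

By (2.1),

$$p^{-t}\operatorname{err}_u^2\ge\min_{\nu\ge0}\big\{(\delta\kappa-\mu\nu)_+^2+u^2\nu^2\big\}=\frac{\delta^2\kappa^2u^2}{u^2+\mu^2}.$$

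Choose $\delta^2=p\,(\kappa^2u^2/(t-1))^{1/t}$, so that $\mu^2=u^2/(t-1)$. The right side becomes

$$c_t(p-1)\kappa^{2/t}u^{2/t}\ge c_t(p-2)u^{2/t}.$$

Since $p^{-t}\|\mathcal X\|_F^2=1+\delta^2\kappa^2\le1+pu^{2/t}$, the lower bound follows.

*Consequences.* We have $p>k/2$ by Bertrand's postulate, as well as $p-2\ge p/3$ and $c_t\ge\frac12$. Hence $F^2\ge\frac1{18}\min\{1,ku^{2/t}\}$. For $r\ge2k$ the upper bound is at most $4ku^{2/t}$, and the zero core gives $F\le1$. This proves (1.4). The prime number theorem gives $p/k\to1$, and (1.5) follows. $\square$

**Remark 5.1.** Random rounding has the same exponent. Let $t=d$, and give the core entries independent relative errors of mean zero and variance $u^2$. The mean square error is exactly the objective in (3.1) with $\omega=u$. Theorem 4.1 then applies with this $\omega$, provided that repeated fibers are kept separate. In the lower bound, the noise term is at least $u^2r^{-t}\nu^2p^t$ by the Cauchy–Schwarz inequality. Both bounds of Theorem 5.1 therefore hold for the mean square error with $u$ replaced by $ur^{-t/2}$.

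One might hope to avoid the barrier by choosing the floating-point entries of the core carefully. The next theorem shows that, without oversampling, this fails even if the decomposition is evaluated exactly.

**Theorem 5.2.** *Let $\mathbb F=\{m2^e:m,e\in\mathbb Z,\ |m|<2^\ell\}$ and $u=2^{-\ell}$, where $\ell\ge8$. Suppose that $d\ge2$ and $du^{2/d}\le1$. There is a $2\times\dots\times2$ tensor with entries in $\mathbb F$ such that every HOID with at most two fibers per mode and core entries in $\mathbb F$ satisfies*

$$\|\mathcal X-[\mathcal G]\|_F\ge\tfrac1{50}\,u^{1/d}\,\|\mathcal X\|_F.$$

*Proof.* Let $\delta$ be the power of two with $u^{1/d}/4<\delta\le u^{1/d}/2$. Put

$$\mathcal X(x)=3+\delta x_1\cdots x_d,\qquad x\in\{\pm1\}^d.$$

The entries lie in $\mathbb F$ because $3/\delta+1<2^\ell$. Expand $[\mathcal G](x)=\sum_Ty_T\prod_{n\in T}x_n$. The Euclidean distance between the coefficient vectors of $\mathcal X$ and $[\mathcal G]$ is $e=2^{-d/2}\|\mathcal X-[\mathcal G]\|_F$. It suffices to show that $e>\delta/4$, so suppose otherwise.

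Since $\sigma_2(X_{(n)})=2^{d/2}\delta$, both fibers $3\pm\delta x_n$ must be used in every mode. Thus

$$[\mathcal G](x)=\sum_{s\in\{\pm1\}^d}g_s\prod_n(3+s_n\delta x_n),\qquad 2^dg_s=\sum_Ty_T\,3^{|T|-d}\delta^{-|T|}\prod_{n\in T}s_n.$$

Using the Cauchy–Schwarz inequality and $d\delta^2\le\frac14$, we obtain

$$2^d|g_s|\ge\delta^{1-d}-3^{1-d}-\tfrac\delta4\big(\delta^{-2}+\tfrac19\big)^{d/2}\ge\tfrac12\delta^{1-d}.$$

Every element of $\mathbb F$ of this size is an integer multiple of $\delta u(2\delta)^{-d}$. That number is a power of two and is at least $\delta$. Hence $y_\emptyset=3^d\sum_sg_s=3^dM\delta$ for some integer $M$. The integer $1/\delta$ is not divisible by 3, so

$$e\ge|y_\emptyset-3|=3\delta\,|3^{d-1}M-1/\delta|\ge3\delta.$$

This is a contradiction. $\square$

For double precision and $d=3$, the proof takes $\delta=2^{-19}$ and gives a relative error above $10^{-7}$. The restriction to two fibers matters here, since under exact evaluation repeated fibers could carry additional digits.

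## 6 Examples

In this section $t=d\ge3$, and $\lesssim$ hides constants that depend only on $d$.

**Example 6.1.** The test tensor of [4, 7] is far from the worst case. Its error exponent need not deteriorate with the order.

**Theorem 6.1.** *Let $\mathcal X(i_1,\dots,i_d)=1/(i_1+2i_2+\dots+di_d)$ for $1\le i_n\le I$, where $I\ge3$. Put $L=\log(I/u)$ and $T=d(d+1)/2$. There is a HOID with $r\lesssim L^2$ fibers per mode such that*

$$\operatorname{err}_u\lesssim L^{d(T+4)}\sqrt u\,\|\mathcal X\|_F.$$

*Proof.* With $a(w)=(1,w,\dots,w^{I-1})^{\mathrm T}$, we have

$$\mathcal X=\int_0^1z^{T-1}\,a(z)\circ a(z^2)\circ\dots\circ a(z^d)\,dz. \tag{6.1}$$

*Step 1: selecting the fibers.* Put $T_1=T+2$ and $T_n=T$ for $n\ge2$. Consider the positive definite Hankel matrix

$$H_n=\Big[\frac1{n(i+j-2)+T_n}\Big]_{i,j=1}^I=\frac1n\int_0^1w^{T_n/n-1}a(w)a(w)^{\mathrm T}dw.$$

Its columns are mode-$n$ fibers. To see this, we must write $n(j-1)+T_n-T=\sum_{m\ne n}me_m$ with integers $0\le e_m<I$. For $n=1$ use $e_2$ and $e_3\le1$. For $n=2$ use $e_1\le2$ and $e_3$. For $n\ge3$ take $e_1=e_{n-1}=j-1$. The entries of $H_n$ are at most $1/(i+j-1)$, so $\|H_n\|_F^2\lesssim L$.

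Beckermann and Townsend [3] proved that every real positive definite Hankel matrix of order $I$ satisfies

$$\sigma_{2m+1}\le16\exp\Big(-\frac{\pi^2(m-1)}{2\log(8\lfloor I/2\rfloor/\pi)}\Big)\sigma_1.$$

Put $\tau=u^2/(d2^d)$. Then some $k\lesssim L^2$ gives $\varepsilon_k(H_n)^2\le\tau\|H_n\|_F^2$ for all $n$. Apply Lemma 4.1 to $H_n$ with $r=2k$. It gives fibers for which $N_n=\tau I+A_nA_n^{\mathrm T}$ satisfies $\|N_n^{-1/2}H_n\|_F^2\le3\|H_n\|_F^2$. For a unit vector $v$ and $P(w)=v^{\mathrm T}a(w)$, it follows that

$$\int_0^1w^{T+1}P(w)^2dw\le d\,v^{\mathrm T}H_nv\le d\,\|H_nv\|\lesssim L^{1/2}\,(v^{\mathrm T}N_nv)^{1/2}. \tag{6.2}$$

*Step 2: a pointwise bound.* Fix $w_0\in[0,1]$ and put $h=1-w_0+1/I$. On the complex disc $|w-w_0|\le h/2$ we have $|w|\le e^{1/I-h/2}$, and therefore $|P(w)|^2\lesssim1/h$. Let $Q$ be the Taylor polynomial of $P$ of degree $m\ge1$ at $w_0$. Cauchy's estimates give $|P-Q|\lesssim2^{-m}h^{-1/2}$ for $|w-w_0|\le h/4$.

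For $0\le x\le\frac14$, put $w(x)=w_0+hx$ if $w_0\le\frac12$, and $w(x)=w_0-hx$ otherwise. In both cases $x/2\le w(x)\le1$. The Müntz distance formula [5] gives, for every real polynomial $q$ of degree at most $m$,

$$\int_0^1y^{T+1}q(y)^2dy\ge\frac{q(0)^2}{T+2}\binom{m+T+2}m^{-2}.$$

Applying it to $q(y)=Q(w(y/4))$ yields

$$hP(w_0)^2\lesssim m^{2T+4}\Big(\int_0^1w^{T+1}P(w)^2dw+4^{-m}\Big).$$

Choose $m\lesssim L$ with $4^{-m}\le\sqrt\tau$. By (6.2) and $v^{\mathrm T}N_nv\ge\tau$,

$$h\,\big(v^{\mathrm T}a(w_0)\big)^2\lesssim L^{2T+5}\,(v^{\mathrm T}N_nv)^{1/2}.$$

Choose an orthonormal eigenbasis of $N_n$ in which at most one vector from $\ker A_n^{\mathrm T}$ is not orthogonal to $a(w_0)$. At most $r+1$ basis vectors then contribute to $a(w_0)^{\mathrm T}N_n^{-1/2}a(w_0)$. Hence

$$\|N_n^{-1/4}a(w_0)\|^2\lesssim\frac{L^{2T+7}}{1-w_0+1/I}. \tag{6.3}$$

*Step 3: the core.* The eigenvalues $\lambda_n$ of $A_nA_n^{\mathrm T}$ are at most $r$. Thus

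$$\prod_n(\lambda_n+\tau)-\prod_n\lambda_n\le d\tau(r+1)^{d-1}\le u^2r^d=\omega^2,$$

and consequently

$$\frac{\omega^2}{\omega^2+\prod_n\lambda_n}\le\frac{2\omega^2}{\omega^2+\prod_n(\lambda_n+\tau)}\le\omega\prod_n(\lambda_n+\tau)^{-1/2}.$$

Combining (3.2), (6.1) and (6.3), and using $1-z^n\ge1-z$, gives

$$\sqrt J\le\sqrt\omega\,\big\|\mathcal X\times_1N_1^{-1/4}\cdots\times_dN_d^{-1/4}\big\|_F\lesssim\sqrt u\,L^{d(T+4)}\int_0^1\frac{dz}{(1-z+1/I)^{d/2}}.$$

The integral is $\lesssim I^{d/2-1}$, while $\|\mathcal X\|_F\ge I^{d/2-1}/T$. Lemma 3.1 finishes the proof. $\square$

The logarithmic factor is crude. The theorem identifies an attainable exponent and is not meant to predict the entries of the tables in [7].

**Example 6.2.** The regularized core cannot be replaced by truncated pseudoinverses. For small $u$, put $\delta=u^{2/(d+2)}$ and

$$\mathcal X(x)=1+\delta\sum_{m<n}x_mx_n+\delta^{d/2}x_1\cdots x_d,\qquad x\in\{\pm1\}^d.$$

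Every mode-$n$ fiber has the form $\alpha+\beta x_n$, with $\alpha=1+O(\delta)$ and $\beta=O(\delta)$.

Consider (1.2) with any fibers and any truncation of the pseudoinverses. The reconstruction is $\mathcal X\times_1\Pi_1\cdots\times_d\Pi_d$, where the $\Pi_n$ are orthogonal projectors. There are two cases.

- If some $\Pi_n\ne I$, the error is at least $\sigma_2(X_{(n)})\gtrsim\delta$. Indeed, in the monomial basis the unfolding contains the submatrix $\operatorname{diag}(1,\delta)$.
- Otherwise the reconstruction is exact. The coefficient of $x_1\cdots x_d$ forces $\sum|g_s|\gtrsim\delta^{-d/2}$. The perturbation $u|\mathcal G|$ then changes the constant coefficient by $\gtrsim u\delta^{-d/2}=\delta$.

In either case, $\operatorname{err}_u\gtrsim u^{2/(d+2)}$.

Now choose, in each mode, the two fibers whose other coordinates are all $+1$ or all $-1$. They have $\beta=\pm(d-1)\delta+O(\delta^{3/2})$. The functions $1$ and $x_n$ are combinations of them with coefficients $O(1)$ and $O(1/\delta)$, respectively. The first two terms of $\mathcal X$ therefore have an exact core of norm $O(1/\delta)$. This gives $J\lesssim\delta^d+u^2\delta^{-2}=2\delta^d$, so Algorithm 1 achieves

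$$\operatorname{err}_u\lesssim u^{d/(d+2)}.$$

Asymptotically, it delivers at least $d/2$ times as many digits as any core of the form (1.2).

## 7 Conclusion

Keeping fibers in $t\ge2$ modes limits the worst-case accuracy of an explicit core to order $\sqrt k\,u^{1/t}$. A regularized core attains this order with twice as many fibers as the rank, and attains the asymptotically exact constant with heavier oversampling. This gives the hybrid decomposition an advantage that exact-arithmetic analysis cannot see.

Three points are not settled here. Without oversampling, our bounds on $F(k,k)$ differ by a factor of order $\sqrt k$. We have not proved that the exponent $1/2$ in Theorem 6.1 is optimal. Finally, the upper bounds cover the storage of the core and, for the HOID, the evaluation of the decomposition, but they assume that the fiber selection and Algorithm 1 are carried out exactly. The lower bounds hold however the core is computed.
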